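# OSNR Optimization in Optical Mesh Networks: Sharp Inapproximability at Fixed Total Power and a Distributed Algorithm with Adjustable Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether transmitter power control can meet optical signal-to-noise ratio (OSNR) targets in a general network of amplifiers with fixed total output power. The established theory treats the coupling matrix between channels as constant. We retain its dependence on the launch powers, and the answer changes. Consider acyclic networks of identical flat-gain amplifiers, with at most $W\ge3$ channels per span and $H$ spans per route. Equal launch powers come within a factor $4(W-1)^H$ of the best minimum OSNR. For $H$ above a constant multiple of $\ln W$, we prove that improving this guarantee by more than a factor $O(W^4H^3)$ is NP-hard. The standard distributed algorithm can be unstable for every step size even on a four-channel line. We then let each amplifier adjust one scalar gain. For targets that are feasible with a margin, an asynchronous local algorithm meets all OSNR and power constraints on every topology. With route length, dynamic range, margin, initial violation and asynchrony bounds fixed, it takes $O(\log N)$ rounds for $N$ constraints. This order is optimal for deterministic algorithms that communicate along routes.

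**Index Terms**—Optical networks, optical signal-to-noise ratio, power control, computational complexity, distributed algorithms.

## I. INTRODUCTION

In a reconfigurable wavelength-division multiplexed network, channels join and leave one another at many nodes, and they compete for the output power of every amplifier they share. Each reconfiguration therefore disturbs the optical signal-to-noise ratio (OSNR) of channels already in service. An attractive remedy is end-to-end control, in which each transmitter corrects its launch power using feedback from its own receiver.

For a single link, OSNR equalization was developed in [2], [3]. Pavel [1] posed the problem for arbitrary networks of amplifiers with fixed total output power. She wrote the OSNR in the same form as the signal-to-interference ratio of wireless systems [4], [5], with a system matrix $\Gamma$, and obtained a distributed algorithm with geometric convergence. This model underlies later work such as [6], [7]. Optimization of the total power itself was left open in [1].

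The convergence proofs use the same matrix $\Gamma$ at every iteration. However, $\Gamma$ contains ratios of upstream transmissions, and the amplifiers change these transmissions whenever the launch powers change. The changes cancel when two channels have crossed the same upstream spans. With add/drop they generally do not.

Related effects have been studied. Pan and Pavel [8] observed that propagated power constraints can lose convexity, and treated multi-link games by partitioning them into stages. Power transients in coupled channels were analyzed in [9]. When channel powers can be set individually on each section, margin maximization is convex even with nonlinear interference [10]. In single-carrier wireless networks, sum-rate maximization is NP-hard but meeting prescribed targets is a linear program [11]. To our knowledge, the complexity of the end-to-end problem posed in [1] has not been determined.

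We obtain the following results.

1. *Fixed total power.* Even for acyclic networks of identical flat-gain amplifiers, we determine the best efficiently achievable approximation of the max-min OSNR, up to a factor polynomial in load and route length. For sufficiently long routes, and unless P = NP, it is essentially that of using no control at all (Theorem 1).
2. *Adjustable total power.* One adjustable gain per amplifier removes the obstruction. If the targets are feasible with a margin, a local asynchronous algorithm meets them on any topology, in a number of rounds logarithmic in the network size (Theorem 2). The logarithm is necessary for deterministic algorithms that communicate along routes (Theorem 3).

Section II develops the model and shows that it can be linearized on trees. Section III treats fixed total power. Sections IV and V give the adjustable formulation and its algorithm. Section VI exhibits a line on which the algorithm of [1] is unstable, and Section VII concludes. Proofs are in the appendices.

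## II. NETWORK OSNR MODEL

The network is a directed graph whose edges are amplified spans. Parallel spans are allowed, and a multi-span link is a path. Each channel $i\in\mathcal M=\{1,\dots,m\}$ follows a directed path.

We call both spans and transmitters *elements*. The route $\mathcal R_i$ lists the transmitter of channel $i$ and then its spans, and $q\preceq_i l$ means that $q$ equals or precedes $l$ in this list. The set $\mathcal M_l$ of channels through element $l$ is assumed nonempty. Each span carries at most $W$ channels, and each route contains at most $H$ spans.

As in [1], we work in steady state and use the following assumptions.

(A.i.1) Noise does not contribute to amplifier saturation, and the noise power added at the output of each element is a given constant.

(A.i.2) The transmission of span $l$ is a fixed spectral shape multiplied by a scalar $\alpha_l>0$ common to all its channels. Channel powers are not adjusted individually after launch.

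For the transmitter $l$ of channel $i$, let $\alpha_l=u_i$ be the launch power. The power of channel $i$ at the output of $l$, and the total power there, are

$$p_{l,i}=g_{l,i}\prod_{q\preceq_i l}\alpha_q,\qquad S_l=\sum_{i\in\mathcal M_l}p_{l,i}.\tag{1}$$

Here $g_{l,i}>0$ collects the fixed gains and losses, and equals 1 at the transmitter. The noise-to-signal ratio $NSR_i=1/OSNR_i$ is

$$NSR_i=\sum_{l\in\mathcal R_i}\Bigg[\frac{a_{l,i}+\sum_{j\in\mathcal M_l}X_{l,ij}\,p_{l,j}}{p_{l,i}}+\sum_{j\in\mathcal M_l}\eta_{l,ij}\,p_{l,j}^2\Bigg].\tag{2}$$

All coefficients are nonnegative. The constant $a_{l,i}$ is the amplified spontaneous emission of a span, or the input noise $n_{0,i}$ of a transmitter. The $X_{l,ij}$ describe crosstalk, with $X_{l,ii}=0$. The $\eta_{l,ij}$ describe self- and cross-channel nonlinear interference in spans [10]. The model of [1] has $\eta=0$.

Each element has a power level $P_l$, which for a transmitter is an upper limit on $u_i$. Operation at *fixed total power* means that the span gains are determined by

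$$S_l=P_l\quad\text{for every span }l.\tag{3}$$

In an acyclic network, (3) determines them uniquely from $\mathbf u$, one span after another.

To compare with [1], take $X=\eta=0$ and write $T_{l,i}=p_{l,i}/u_i$. Multiplying each span term of (2) by $S_l/P_l=1$ gives

$$OSNR_i=\frac{u_i}{n_{0,i}+\sum_j\Gamma_{i,j}(\mathbf u)u_j},\qquad \Gamma_{i,j}(\mathbf u)=\sum_{\text{spans }l\in\mathcal R_i\cap\mathcal R_j}\frac{a_{l,i}}{P_l}\,\frac{T_{l,j}}{T_{l,i}}.\tag{4}$$

This is Lemma 2 of [1], with the dependence on $\mathbf u$ displayed. For targets $\gamma_i$ and step size $\mu>0$, the algorithm of [1] is

$$u_i(n+1)=(1-\mu)u_i(n)+\mu\gamma_i\frac{u_i(n)}{OSNR_i(n)}.\tag{5}$$

On trees, a change of variables removes the dependence.

*Lemma 1:* Assume (3) and $\eta=0$, and suppose that the underlying undirected graph is a forest.

(i) Deciding whether $OSNR_i\ge\gamma_i$ can hold for all $i$ is a linear programming problem.

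(ii) Suppose also that every node has at most one incoming span. Let $A_i$ be the product of the span gains from the root to the node where channel $i$ is launched, and put $v_i=u_i/A_i$. Then $\mathbf u\mapsto\mathbf v$ is a bijection of the positive orthant, and

$$OSNR_i=\frac{v_i}{n_i^\circ+\sum_j\Gamma^\circ_{i,j}v_j}$$

with constant nonnegative $\mathbf n^\circ$ and $\Gamma^\circ$.

*Proof:* Appendix I.

*Remark 1:* In case (ii), the linear analysis of [1] applies if (5) is run on $\mathbf v$ instead of $\mathbf u$. Each transmitter must then track the accumulated gain of the line that it joins.

## III. NETWORK OSNR OPTIMIZATION: FIXED TOTAL POWER

We now show that meshes admit no efficient repair of this kind unless P = NP. Call a network *uniform* if it is acyclic and

$$g_{l,i}=1,\qquad P_l=1,\qquad a_{l,i}=a>0,\qquad X=\eta=0.$$

Thus all amplifiers are identical and flat, and the only data are the routes. Under (3), each span divides its incoming powers by their sum. Define

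$$\nu(\mathbf u)=\frac1a\max_i NSR_i(\mathbf u),\qquad \nu^*=\inf_{\mathbf u\in(0,1]^m}\nu(\mathbf u).$$

The best common OSNR is $1/(a\nu^*)$.

*Theorem 1:* Let $W\ge3$, and consider uniform networks at fixed total power.

(i) In every such network, $1\le\nu^*\le\nu(\mathbf 1)\le4(W-1)^H$.

(ii) There is an absolute constant $C_0$ such that, for every fixed $W\ge3$ and $H\ge C_0\ln W$, it is NP-hard to distinguish networks with

$$\nu^*\le C_0(WH)^3$$

from networks with

$$\nu(\mathbf u)\ge\tfrac13(W-1)^{H-1}\quad\text{for all }\mathbf u>0.$$

Consequently, for these $W$ and $H$, unless P = NP no polynomial-time algorithm approximates the max-min OSNR within a factor smaller than

$$\frac{(W-1)^{H-1}}{3C_0(WH)^3}.$$

*Proof:* Appendix II.

In decibels, the best guarantee available to an efficient algorithm is therefore a loss of

$$10H\log_{10}(W-1)\pm O(\log WH),$$

and equal launch powers already achieve it.

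*Remark 2:* The theorem applies to a central controller that knows the whole network. It therefore also applies to feedback algorithms with polynomially many rounds and polynomial computation per round, since the networks in the proof can be simulated efficiently. Even finding a feasible point for the power minimization problem of [1] is NP-hard, and it remains so when the common target is attainable with a margin exponential in $H$.

*Remark 3:* The proof uses gain competition to implement NOR gates, a principle known from all-optical logic [12]. The reduction must work for every choice of launch powers, and the channels forming the gates must meet the OSNR target themselves. The result is a worst-case statement, and we have not optimized $C_0$.

## IV. NETWORK OSNR OPTIMIZATION: CENTRAL COST WITH ADJUSTABLE TOTAL POWER

We next treat $P_l$ as a limit and let each span choose any $\alpha_l>0$. The network may contain directed cycles, and $g$, $X$ and $\eta$ are arbitrary.

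Put $x_l=\ln\alpha_l$, and define the constraint ratios

$$Q_i=\gamma_iNSR_i\quad\text{for channels},\qquad Q_l=S_l/P_l\quad\text{for elements}.$$

We index these $N$ ratios jointly by $c$. The problem is

$$\min_{\mathbf x}\ C(\mathbf x)=\sum_l\kappa_lS_l\qquad\text{such that }Q_c(\mathbf x)\le1\ \text{ for all }c.\tag{6}$$

The weights $\kappa_l\ge0$ are normalized by $\sum_l\kappa_lP_l=1$. Equal weights on the transmitters and zero weights on the spans give the cost of [1].

By (1) and (2), $C$ and each $Q_c$ are sums of exponentials of affine functions of $\mathbf x$. Their logarithms are therefore convex, as in geometric programming approaches to power control [10], [13].

We assume the following.

(A.ii.1) All $a_{l,i}$ are positive, and $\Lambda\ge1$ bounds the dynamic range: $P_l/(\gamma_ia_{l,i})\le\Lambda$ for $i\in\mathcal M_l$.

(A.ii.2) For some $0<\varepsilon\le1/2$, there is a point $\mathbf x^*$ with $Q_c(\mathbf x^*)\le e^{-3\varepsilon}$ for all $c$.

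(A.ii.3) The initial point satisfies $Q_c(\mathbf x(0))\le e^V$ for all $c$, where $V\ge0$.

Any point satisfying (A.ii.2) may serve as $\mathbf x^*$, including the cheapest. Every initial point satisfies (A.ii.3) for some $V$.

## V. NETWORK OSNR OPTIMIZATION: ITERATIVE ALGORITHM

We treat synchronous and asynchronous operation together, using the bounded-delay model of [1], [14].

(A.iii.1) Each power or price used at step $n$ is its value at some step in $[n-\tau,n]$, with $\mathbf x(n)=\mathbf x(0)$ for $n<0$. Different quantities may have different delays.

(A.iii.2) Every element updates at least once in any $\pi$ consecutive steps.

Synchronous operation is the case $\tau=0$, $\pi=1$. With $h=H+1$, all elements use the parameters

$$\beta=\frac1\varepsilon\ln\frac{N\Lambda}{\varepsilon},\quad R=2(\ln\Lambda+V+\varepsilon),\quad \theta=\frac{\varepsilon}{4hR},\quad \sigma=\frac{\theta}{2h\beta(\tau+\pi)}.\tag{7}$$

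Let $Z_c=(e^\varepsilon Q_c)^\beta$. Each receiver and each element computes a price from its own measurement:

$$\lambda_i=\beta Z_i/NSR_i,\qquad \lambda_l=\kappa_l+\beta Z_l/S_l.$$

For each of its channels, element $l$ forms the marginal cost and benefit of a relative increase in that channel's power:

$$f_{l,i}=\lambda_lp_{l,i}+\sum_{j\in\mathcal M_l}\lambda_j\Big(X_{l,ji}\frac{p_{l,i}}{p_{l,j}}+2\eta_{l,ji}p_{l,i}^2\Big),$$

$$b_{l,i}=\lambda_i\,\frac{a_{l,i}+\sum_{j\in\mathcal M_l}X_{l,ij}p_{l,j}}{p_{l,i}}.$$

These numbers are accumulated backward along the routes, giving

$$F_l=\sum_{i\in\mathcal M_l}\sum_{q\succeq_i l}f_{q,i},\qquad B_l=\sum_{i\in\mathcal M_l}\sum_{q\succeq_i l}b_{q,i}.$$

Write $\hat F_l$ and $\hat B_l$ for the values computed from delayed data.

*Algorithm:* When element $l$ updates, it sets

$$x_l(n+1)=\begin{cases}x_l(n)+\sigma,&\hat B_l>e^{2\theta}\hat F_l,\\ x_l(n)-\sigma,&\hat F_l>e^{2\theta}\hat B_l,\\ x_l(n),&\text{otherwise.}\end{cases}\tag{8}$$

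Each channel's feedback path carries three numbers: its price and two running sums. An element needs its own channel powers and impairment coefficients, but neither the topology nor the gains $g_{l,i}$. Exponential prices combined with a dead zone follow the approach of Awerbuch and Khandekar to positive linear programs [15].

*Theorem 2:* Under (A.ii.1)–(A.ii.3) and (A.iii.1)–(A.iii.2), let $\rho=1-\sigma/R$. For all $n\ge0$, algorithm (8) satisfies $Q_c(\mathbf x(n))\le e^{V+\varepsilon}$ for every $c$, and

$$\max_c\ln Q_c(\mathbf x(n))\le-\varepsilon+(V+3\varepsilon)\rho^{\lfloor n/\pi\rfloor},\tag{9}$$

$$\ln\frac{C(\mathbf x(n))}{C(\mathbf x^*)}\le2\varepsilon+\beta(V+3\varepsilon)\rho^{\lfloor n/\pi\rfloor}.\tag{10}$$

In particular, all OSNR targets and power limits hold at every step

$$n\ge\pi\left\lceil\frac{8h^2R^2(\tau+\pi)}{\varepsilon^2}\,\ln\frac{N\Lambda}{\varepsilon}\,\ln\Big(3+\frac V\varepsilon\Big)\right\rceil.\tag{11}$$

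*Proof:* Appendix III.

The constants in (11) are conservative, but its dependence on $N$ cannot be improved. Call an algorithm *route-local* if it has the following two properties.

- Each element initially knows only identifiers, common parameters such as a bound on $N$, and the data of the routes through it.
- In each round it may measure the channels through it, exchange arbitrary messages with the elements on their routes, and change its own gain.

*Theorem 3:* There is an absolute constant $c_0>0$ with the following property. For every deterministic route-local algorithm, every sufficiently large $N$ and every $T\le c_0\ln N$, there is a network with at most $N$ constraints on which the algorithm, started from $\mathbf x=0$, violates a constraint after round $T$. This network has $H=3$ and $W=2$, and satisfies (A.ii.1)–(A.ii.3) with absolute constants $\Lambda$, $\varepsilon$ and $V$.

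*Proof:* Appendix IV.

## VI. NUMERICAL EXAMPLE

We show that (5) can fail at fixed total power even on a line. Take nine consecutive spans with $P_l=1$, equal noise powers $a$, and $X=\eta=0$. Channel 1 uses all nine spans. Channel 2 uses spans 2–3, channel 3 uses spans 3–4, and channel 4 uses spans 4–9.

Spans 1–4 are flat. Each of spans 5–9 gives channel 1 twice the gain of channel 4. Let $n_{0,1}>0$, and set the other input noises to zero. As in [1], launch powers are not limited.

Normalizing the powers span by span gives

$$\frac{NSR_2}{a}=\Big(1+\frac1{u_2}\Big)(2+u_3),$$

$$\frac{NSR_3}{a}=1+\Big(1+\frac1{u_3}\Big)(1+u_4)+\frac1{(1+u_2)u_3},$$

$$\frac{NSR_4}{a}=6+\frac1{u_4}\Big(\frac{u_3}{1+u_3}+\frac{63}{(1+u_2)(1+u_3)}\Big).$$

Choose as targets the OSNR values at $\mathbf u^\circ=(1,9,9,9)$.

These targets satisfy the spectral condition of [1]. Indeed, by Lemma 1 the corresponding vector $\mathbf v>0$ solves

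$$\mathbf v=\mathrm{diag}(\gamma)(\Gamma^\circ\mathbf v+\mathbf n^\circ),\qquad \mathbf n^\circ\ne0.$$

The matrix $\mathrm{diag}(\gamma)\Gamma^\circ$ is irreducible because channel 1 meets every other channel. Multiplying by its positive left Perron vector shows that its spectral radius is below 1. Hence $\mathbf u^\circ$ is the only positive vector meeting the targets with equality. The matrix $\mathrm{diag}(\gamma)\Gamma(\mathbf u^\circ)$ has the same spectral radius, since the two are similar through $\mathrm{diag}(u_i^\circ/v_i)$.

The updates of $u_2,u_3,u_4$ do not involve $u_1$. In logarithmic coordinates their Jacobian at $\mathbf u^\circ$ is $I+\mu J$, where

$$J=\Big[\frac{\partial\ln NSR_i}{\partial\ln u_j}\Big]=\begin{bmatrix}-1/10&9/11&0\\-9/10910&-101/1091&900/1091\\-63/6170&-53/6170&-170/6170\end{bmatrix}.$$

The characteristic polynomial $s^3+d_2s^2+d_1s+d_0$ of $J$ has

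$$0<d_2<0.221,\qquad 0<d_1<0.0224,\qquad d_0>0.0078.$$

Since $d_0>d_1d_2$, the Routh–Hurwitz criterion gives two eigenvalues with positive real part, approximately $0.017\pm0.175\,\mathrm i$. For either one, $|1+\mu s|>1$ whenever $\mu>0$. Thus the unique positive equilibrium of (5) is unstable for every step size. By Remark 1, the same iteration applied to $\mathbf v$ converges for $0<\mu\le1$.

## VII. CONCLUSION

With fixed total power and launch-power control alone, OSNR feasibility is a linear program on trees in the absence of nonlinear interference. On acyclic meshes with long routes, no efficient algorithm has a substantially better worst-case guarantee than equal launch powers, unless P = NP. Making the total power adjustable, as suggested in [1], removes this barrier. Targets feasible with a margin can then be met on any topology by local asynchronous updates, with optimal dependence of the number of rounds on network size. The best dependence on route length and margin remains open, as does the inclusion of amplifier transients.

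## APPENDIX I: PROOF OF LEMMA 1

On a forest, any positive span gains can be written as $\alpha_l=w_{\mathrm{tail}(l)}/w_{\mathrm{head}(l)}$ with positive node variables $w_z$. Let $z(i)$ be the launch node of channel $i$, and put $v_i=u_iw_{z(i)}$. The product in (1) telescopes to $p_{l,i}=g_{l,i}v_i/w_{\mathrm{head}(l)}$. Hence (3) and (2) become

$$P_lw_{\mathrm{head}(l)}=\sum_{j\in\mathcal M_l}g_{l,j}v_j,\tag{12}$$

$$v_iNSR_i=n_{0,i}w_{z(i)}+\sum_{\text{spans }l\in\mathcal R_i}\frac{a_{l,i}w_{\mathrm{head}(l)}+\sum_jX_{l,ij}g_{l,j}v_j}{g_{l,i}}.\tag{13}$$

The target constraints and launch limits are therefore homogeneous linear inequalities in $(\mathbf v,\mathbf w)$. Conversely, every positive solution of these inequalities and (12) defines a feasible steady state. By homogeneity, positivity can be replaced by $\mathbf v,\mathbf w\ge\mathbf 1$. This proves (i).

For (ii), set $w=1$ at each root, so that $w_{z(i)}=1/A_i$. Every other node occurs on the left of exactly one equation (12). Each $\mathbf v>0$ therefore determines a unique $\mathbf w>0$, and hence a steady state with $u_i=v_i/w_{z(i)}$. Since $\mathbf u$ also determines the steady state, the correspondence is bijective. Substituting (12) into (13) gives the stated form. ∎

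## APPENDIX II: PROOF OF THEOREM 1

*Proof of (i):* All powers are at most 1, so $\nu^*\ge1$. Take $\mathbf u=\mathbf 1$, and let $p_k$ be the power of a channel after its $k$th span, with $p_0=1$. The other inputs to that span total at most $W-1$, so

$$1/p_k\le1+(W-1)/p_{k-1}.$$

Thus $1/p_k\le\sum_{j=0}^k(W-1)^j\le2(W-1)^k$. Summing over $0\le k\le H$ proves (i).

*Proof of (ii):* We reduce from satisfiability with three distinct variables per clause and at most four occurrences of each variable, which is NP-complete [16]. For each clause, the network will compute whether it is violated and, if so, suppress one channel on almost every span of its route.

Let $r$ be the least odd integer with $2^r\ge WH$, and let $k_0$ be the least integer with $2^{k_0}-1\ge6W$. Put

$$D=6+r,\qquad K=k_0+\lceil\log_2H\rceil+2D,\qquad \delta_k=\frac1{2^k-1}.$$

Since $2^r<4WH$ and $2^{k_0}\le12W$, we have

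$$2H\le2^K\le2^{21}(WH)^3.\tag{14}$$

Also,

$$\delta_{k-2}\ge4\delta_k\ \ (k\ge3),\qquad \delta_{K-2D}\le\delta_{k_0}/H.\tag{15}$$

If $C_0$ is large enough, then $H\ge C_0\ln W$ implies both $H\ge K+2$ and $C_0(WH)^3<(W-1)^{H-1}/3$.

**Step 1: Powers that no transmitter can change.** A *reference channel* crosses one span alone, joins one further span, and is then dropped. It enters that second span with power 1, whatever its launch power.

A *probe of level $k$* crosses one span alone and then $k-1$ spans, each shared with two new reference channels. Each shared span maps its reciprocal power $1/p$ to $1+2/p$. The probe therefore emerges with power exactly $\delta_k$, for every $\mathbf u>0$.

**Step 2: Gates.** For each Boolean variable, create a span on which two new channels are launched, one for each literal. Their outputs are the *signals of layer 0*, and their powers sum to 1.

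For $0\le t\le D$, call a signal of layer $t$ *high* if its power is at least $1/3$, and *low* if its power is at most $\delta_{K-2t}$. These ranges are disjoint. A signal may lie in neither.

A *gate of layer $t$*, where $1\le t\le D$, is a span carrying $j\ge1$ signals of layer $t-1$ and $b\ge1$ new probes of level $K-2(t-1)$, with $j+b\le3$. The input signals are dropped after the gate, and the probes become signals of layer $t$. Each signal feeds at most one further span.

Write $\delta=\delta_{K-2(t-1)}$. If the input signals have total power $y$, each output has power $\delta/(y+b\delta)$. There are two relevant cases.

- If all inputs are low, each output is at least $1/(j+b)\ge1/3$, and so is high.
- If some input is high, each output is at most $3\delta\le\delta_{K-2t}$, and so is low.

We thus have a two-input NOR gate, and an inverter with one or two outputs.

**Step 3: The circuit.** A high literal signal will mean that the literal is false. In layers 1 and 2, use inverters to make four copies of each literal signal with its original polarity. Give a separate copy to each occurrence of that literal.

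For a clause with signals $y_1,y_2,y_3$, use the following gates.

- Layer 3 inverts all three signals.
- Layer 4 forms $y_1\wedge y_2$ by a NOR gate, and restores $y_3$ by an inverter.
- Layer 5 inverts these two signals.
- Layer 6 forms $y_1\wedge y_2\wedge y_3$ by a NOR gate.

Layers $7,\dots,D$ form a binary tree of inverters with $2^r$ outputs. Suppose each of the clause's three literal signals is high or low. Since $r$ is odd, all $2^r$ outputs are low if those three signals are all high, and all outputs are high otherwise. These outputs depend on no other literal signal.

**Step 4: The test channels.** For each clause, select $(W-1)(H-1)\le2^r$ of its outputs. Send each into its own *driver span*, shared with one new probe of level $k_0$. Call the emerging probe an *interferer*. If the selected signal has power $y$, the interferer has power $\delta_{k_0}/(\delta_{k_0}+y)$. By (15) and the choice of $k_0$, this power is

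$$\ge\frac{H}{H+1}\ \text{ if }y\text{ is low},\qquad \le3\delta_{k_0}\le\frac1{2W}\ \text{ if }y\text{ is high}.\tag{16}$$

Give the clause a *test channel* with $H$ spans. It is alone on the first. On each later span it meets $W-1$ of the interferers, which are then dropped.

Every span carries at most $W$ channels. Probes cross at most $K+2\le H$ spans, so all routes have at most $H$ spans. For fixed $W$ and $H$, the construction has size linear in that of the formula.

To realize the routes in an acyclic graph, use integers as nodes. Variable spans run from $-1$ to $0$, and gates of layer $t$ from $t-1$ to $t$. The $j$th span of a test channel runs from $D+j-1$ to $D+j$. For $j\ge2$, its driver spans run from $D$ to $D+j-1$. The spans preparing a probe or reference channel are placed consecutively just before the span it joins. Every route is then a directed path, and every span leads to a larger integer.

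**Step 5: Unsatisfiable formulas.** Fix any $\mathbf u>0$. For each variable, choose a literal whose signal has power at least $1/2$, and declare that literal false. This assignment violates some clause, and all three literal signals of that clause are high.

By Step 3 and (16), all interferers of this clause have power at least $H/(H+1)$. Its test channel has $p_1=1$ and

$$\frac1{p_j}\ge\frac{(W-1)H}{H+1}\cdot\frac1{p_{j-1}},\qquad 2\le j\le H.$$

Since $(1+1/H)^{H-1}<3$, it follows that $\nu(\mathbf u)\ge1/p_H\ge(W-1)^{H-1}/3$.

**Step 6: Satisfiable formulas.** Fix a satisfying assignment. Launch true literals with power $\delta_K$, false literals with power $1-\delta_K$, and all other channels with power 1. Every clause has a low literal signal, so by (16) the interferers on each test span total at most $1/2$. By induction, each test channel keeps power at least $1/2$.

Every span now has total input at most 3, so it reduces any power by a factor of at most 3. Including the transmitter term, we obtain the following bounds.

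| Channel | Upper bound on $NSR_i/a$ |
|---|---|
| Reference | $1+1+3$ |
| Literal | $(1+1+3)2^K$ |
| Probe | $1+\sum_{j=1}^K(2^j-1)+(3+9)2^K$ |
| Test | $2H$ |

Each bound is at most $15\cdot2^K$. By (14), $\nu^*\le C_0(WH)^3$ for a sufficiently large absolute $C_0$. This proves the gap statement.

Finally, the depth of the constructed graph is bounded in terms of $W$ and $H$. Hence $\nu(\mathbf u)$ can be evaluated exactly in polynomial time for rational $\mathbf u$. Evaluating the output of an algorithm with the stated approximation factor would therefore decide satisfiability. ∎

## APPENDIX III: PROOF OF THEOREM 2

Define the potential

$$\Phi=C+\sum_cZ_c.$$

From (7) we have $\beta\ge1$, $\theta\le1$, $\sigma<R$ and $e^{\beta\varepsilon}=N\Lambda/\varepsilon\ge N+1$.

*Lemma 2:*

(i) $\partial\Phi/\partial x_l=F_l-B_l$.

(ii) $\sum_l(F_l+B_l)\le2h\big(C+\beta\sum_cZ_c\big)$.

(iii) Suppose that each power and price entering $F_l$ or $B_l$ is evaluated at some point within $\ell_\infty$ distance $\sigma(\tau+\pi)$ of $\mathbf x$. Then the result is within a factor $e^{\pm\theta}$ of its value at $\mathbf x$.

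*Proof:* Regard $\Phi$ as a function of the powers. Differentiation gives $\partial\Phi/\partial\ln p_{q,i}=f_{q,i}-b_{q,i}$. By (1), $\partial\ln p_{q,i}/\partial x_l$ equals 1 if $l\preceq_iq$, and 0 otherwise. This proves (i).

Each pair $(q,i)$ contributes to at most $h$ of the sums $F_l+B_l$. Moreover,

$$\sum_{q,i}(f_{q,i}+b_{q,i})\le\sum_q\lambda_qS_q+2\sum_i\lambda_iNSR_i\le2\Big(C+\beta\sum_cZ_c\Big).$$

This proves (ii).

For (iii), put $\xi=\sigma(\tau+\pi)$. Over distance $\xi$, a power changes by a factor within $e^{\pm h\xi}$, and each $Q_c$ by a factor within $e^{\pm2h\xi}$. A price is a positive multiple of $Q_c^{\beta-1}$ plus a nonnegative constant, so it changes by a factor within $e^{\pm2h(\beta-1)\xi}$. Each summand of $F_l$ or $B_l$ is a nonnegative constant times one price and at most two powers or reciprocal powers. Its total change is within $e^{\pm2h\beta\xi}=e^{\pm\theta}$. ∎

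**Step 1: Every update decreases the potential.** Let $\mathbf d=\mathbf x(n+1)-\mathbf x(n)$. By Lemma 2(i),

$$\Phi(\mathbf x(n))-\Phi(\mathbf x(n+1))=\sum_l\int_0^1d_l\,(B_l-F_l)(\mathbf x(n)+s\mathbf d)\,ds.\tag{17}$$

The delayed data come from points within distance $\sigma(\tau+1)$ of every point on this segment. If $d_l=\sigma$, then $\hat B_l>e^{2\theta}\hat F_l$, and Lemma 2(iii) gives $B_l>F_l$ along the whole segment. The case $d_l=-\sigma$ is symmetric. Hence every term of (17) is nonnegative.

**Step 2: The iterates remain bounded.** Initially,

$$\Phi\le e^V+Ne^{\beta(V+\varepsilon)}\le e^{\beta(V+2\varepsilon)}.\tag{18}$$

By Step 1 this bound persists, so $Q_c\le e^{V+\varepsilon}$ at all times. Therefore

$$\gamma_ia_{l,i}e^{-V-\varepsilon}\le p_{l,i}\le P_le^{V+\varepsilon}.$$

Let stars denote values at $\mathbf x^*$. Feasibility gives $\gamma_ia_{l,i}\le p^*_{l,i}\le P_l$, and hence $|\ln(p_{l,i}/p^*_{l,i})|\le R/2$. By (1), $x_l-x_l^*$ equals one such logarithm for a transmitter, and the difference of two for a span. Thus

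$$\|\mathbf x(n)-\mathbf x^*\|_\infty\le R.\tag{19}$$

**Step 3: Progress during $\pi$ steps.** Fix $n$. In this step and the next, unmarked quantities are evaluated at $\mathbf x=\mathbf x(n)$. All data used during steps $n,\dots,n+\pi-1$, and all segments traversed, lie within distance $\sigma(\tau+\pi)$ of $\mathbf x$.

Suppose $B_l>e^{4\theta}F_l$. Element $l$ updates during these steps, and by Lemma 2(iii) it moves upward. Its contribution to (17) at that step is at least

$$\sigma(e^{-\theta}B_l-e^\theta F_l)\ge\sigma\big(B_l-F_l-2\theta(B_l+F_l)\big).$$

The case $F_l>e^{4\theta}B_l$ is symmetric. In the remaining case,

$$|F_l-B_l|\le\tanh(2\theta)(F_l+B_l)\le2\theta(F_l+B_l).$$

Write $[y]_+=\max(y,0)$. Since all contributions to (17) are nonnegative,

$$\begin{aligned}\Phi-\Phi(\mathbf x(n+\pi))&\ge\sigma\sum_l\big[\,|F_l-B_l|-2\theta(F_l+B_l)\big]_+\\&\ge\frac\sigma R\Big(\nabla\Phi\cdot(\mathbf x-\mathbf x^*)-2\theta R\sum_l(F_l+B_l)\Big)\\&\ge\frac\sigma R\Big(\nabla\Phi\cdot(\mathbf x-\mathbf x^*)-\varepsilon C-\varepsilon\beta\sum_cZ_c\Big).\end{aligned}\tag{20}$$

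The second line follows by multiplying term $l$ by $|x_l-x_l^*|/R\le1$. The third uses Lemma 2(ii) and $4h\theta R=\varepsilon$.

**Step 4: Contraction.** A positive differentiable function $\phi$ with convex logarithm satisfies

$$\nabla\phi\cdot(\mathbf x-\mathbf x^*)\ge\phi\ln(\phi/\phi^*).$$

Apply this to $C$ and to each $Z_c$. The last bracket in (20) is then at least

$$C\ln\frac{C}{e^\varepsilon C^*}+\sum_cZ_c\ln\frac{Z_c}{e^{\beta\varepsilon}Z_c^*}\ \ge\ \Phi\ln\frac\Phi\Psi,$$

where $\Psi=e^\varepsilon C^*+e^{\beta\varepsilon}\sum_cZ_c^*$ and we have used the log-sum inequality.

Put $\Delta(n)=[\ln(\Phi(\mathbf x(n))/\Psi)]_+$. If $\Delta(n)>0$, then (20) gives

$$\Phi(\mathbf x(n+\pi))\le\Phi(\mathbf x(n))\big(1-\sigma\Delta(n)/R\big).$$

Taking logarithms yields

$$\Delta(n+\pi)\le\rho\,\Delta(n).\tag{21}$$

If $\Delta(n)=0$, then (21) follows from Step 1.

**Step 5: Conclusion.** We have $P_l/\Lambda\le S_l^*\le e^{-3\varepsilon}P_l$, so $1/\Lambda\le C^*\le e^{-3\varepsilon}$. Also, $Z_c^*\le e^{-2\beta\varepsilon}$. Consequently,

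$$\frac1\Lambda\le\Psi\le e^\varepsilon C^*+\frac\varepsilon\Lambda\le e^{2\varepsilon}C^*\le1.$$

Together with (18) and $\ln\Lambda\le\beta\varepsilon$, this gives $\Delta(0)\le\beta(V+3\varepsilon)$. By (21) and Step 1,

$$\Delta(n)\le\beta(V+3\varepsilon)\rho^{\lfloor n/\pi\rfloor}.$$

Now $Z_c\le\Phi\le e^{\Delta(n)}$ gives (9), and $C\le\Phi\le e^{2\varepsilon+\Delta(n)}C^*$ gives (10). Finally, (11) follows from (9), (7) and $\rho\le e^{-\sigma/R}$. ∎

## APPENDIX IV: PROOF OF THEOREM 3

We adapt the high-girth argument used for max-min linear programs in [17].

For every $g\ge3$ there is a cubic graph of girth at least $g$ with $2^{O(g)}$ vertices [18]. Taking a bipartite double cover, we obtain a cubic bipartite graph with at most $N/4$ vertices and girth $\Omega(\log N)$. Call its sides $\mathcal A$ and $\mathcal B$. By König's theorem, its edges can be properly colored with colors 1, 2, 3.

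Make each edge of color $j$ a span from node $j-1$ to node $j$. Make each vertex a channel that crosses its three incident edges in color order. The resulting network has at most $N$ constraints. Set $X=\eta=0$ and $\gamma_i=1$, and choose the remaining data as follows.

- Transmitters have $P_l=2$ and $n_{0,i}=1/2$.
- Spans have $P_l=2^{14}$, $a_{l,i}=2^{-16}$ and $g_{l,i}=1$, except as specified next.
- On a span of color 3, the channel in $\mathcal A$ has $a_{l,i}=4$, and the channel in $\mathcal B$ has $g_{l,i}=2^{16}$.

Then $\Lambda$ and $V$ can be taken to be absolute constants.

*The full network is infeasible.* Let $G_i$ be the product of the three span gains of channel $i$. Feasibility requires $1/2\le u_i\le2$. For $i\in\mathcal A$, the OSNR constraint requires $4/(u_iG_i)\le1$, so $G_i\ge2$. For $i\in\mathcal B$, the last power limit requires $2^{16}u_iG_i\le2^{14}$, so $G_i\le1/2$. This is impossible, because $\prod_{\mathcal A}G_i$ and $\prod_{\mathcal B}G_i$ both equal the product of all span gains.

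*Every tree neighborhood is feasible with a margin.* Fix a vertex $z$. Keep only the channels within graph distance $r$ of $z$, together with all their spans. If the girth exceeds $2r+2$, the retained edges form a tree. Set all $u_i=1$. Give a span gain 16 if its endpoint nearer to $z$ lies in $\mathcal A$, and gain $1/16$ otherwise.

Each retained vertex is the nearer endpoint of at least two of its edges. Hence $G_i\ge16$ on $\mathcal A$ and $G_i\le1/16$ on $\mathcal B$, and all powers lie in $[2^{-12},2^{12}]$. It follows that

$$Q_l\le\tfrac12,\qquad Q_i\le\tfrac12+\tfrac2{16}+\tfrac14=\tfrac78.$$

Thus (A.ii.2) holds with $\varepsilon=\frac13\ln\frac87$.

*The algorithm cannot distinguish the two.* Run it for $T$ rounds on the full network. Some constraint is violated. That constraint depends only on the gains along one route, or along two routes sharing a span. Let $z$ be one of these channels.

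By route-locality, those gains depend only on data within graph distance $O(T+1)$ of $z$. Choose $r=O(T+1)$ larger than this distance, and retain the same identifiers and common parameters. The algorithm then produces the same gains, and the same violation, on the smaller network. For $T\le c_0\ln N$, with $c_0$ small and $N$ large, the girth exceeds $2r+2$. The smaller network therefore has all the stated properties. ∎
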